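# CALIBRATION FRONTIERS OF PAC–BAYES BOUNDS AT EVERY SAMPLE SIZE AND PRECISION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A PAC–Bayes bound that stays within $\epsilon$ of the Clopper–Pearson (CP) bound at the prior pays for this precision at other posteriors. Recent work found the limit of the optimal width for a fixed Kullback–Leibler (KL) budget $K$. That limit is zero unless $\epsilon$ is exponentially small in the sample size $N$. We determine the optimal width for all $N$, $\epsilon$ and $K$, with remainders free of the library size and the prior. In the worst case over data laws, the remainder has order $\sqrt{(K+1)/N}$, which cannot be improved. One explicit rule achieves this. The same rule attains the frontier of every law with prior risk bounded away from zero and one, uniformly over tolerances, whenever $K=o(N)$. For $K$ proportional to $N$, no rule does so over all libraries. For subexponential tolerance, the width is governed by the variance of the posterior loss after nonnegative regression on the prior loss. For polynomial tolerance, we also find the exact second-order constant.

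## 1 INTRODUCTION

PAC–Bayes bounds hold for all posteriors on one event, so the posterior may be chosen after seeing the data (McAllester, 1999; Seeger, 2002). When the posterior equals the prior, nothing has been chosen, and one would like to report the exact binomial bound of Clopper & Pearson (1934). Foong et al. (2021, Open Problem 2) asked for a PAC–Bayes bound with this property. How much width does approximate recovery cost at a given sample size?

Anonymous (2027), cited below as [CF], gave an asymptotic answer. Suppose that the bound at the prior may exceed CP by at most $\epsilon_N$, and that $N^{-1}\log(1/\epsilon_N)\to\lambda$. By their Theorem 6, the optimal width converges to a frontier $A_\lambda(D)$ under a fixed law $D$, and to $\Gamma\nu(\lambda)$ in the worst case. Their Theorem 7 makes this uniform over libraries, for fixed $\lambda>0$, fixed $K$ and specified confidence levels. The error in its upper bound has order $1/\log N$.

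These limits leave two natural cases unresolved. First, tolerances such as $N^{-1/2}$, $N^{-1}$ and $e^{-\sqrt N}$ all have limit zero. Sharp rates for them, second-order corrections under general laws, and uniformity as $\lambda\to0$ are left open in [CF, Appendix K.7]. Second, selecting one of $M$ predictors under a uniform prior needs $K=\log M$, which is not fixed when the library grows.

We make three contributions:

- **A finite-sample frontier.** The limits in both theorems follow from inequalities valid for all $N$, $\epsilon$ and $K$, at any confidence levels (Theorem 1). The relevant exponent is $N^{-1}[\log(1/(\epsilon\sqrt N))]_+$. At a fixed positive exponent, the local error falls from $1/\log N$ to $\sqrt{\log N/N}$, and the worst-law error is $O(N^{-1/2})$.
- **Sharp subexponential rates.** We find the leading constant for every law with positive residual variance (Corollary 3). We also find the next term, in a range that contains all polynomial tolerances $o(N^{-1/2})$ (Theorem 4).
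- **The exact range of KL budgets.** Uniform attainment holds for $K=o(N)$ and fails for linear $K$. For selection under a uniform prior, the worst-law frontier becomes $\nu(\lambda+K/N)$ (Theorem 5).

### 1.1 Related Work

The problem and the frontier functionals come from [CF]. So do several proof devices: exhausting the failure probability at a CP cutoff, mixing an alternative with the true law, writing $Q-\beta P$ as a mixture of features, and combining a split failure budget with a calibration floor. Their Theorem 76 identifies the scale $\log(1/(\epsilon\sqrt N))$ on one deterministic two-classifier task. We show that this scale governs general laws and libraries.

Van Parys et al. (2021) prove that reverse-KL balls are optimal at exponentially high confidence. Variance penalties arise for small balls (Duchi et al., 2021) and are optimal at subexponential confidence (Bennouna & Van Parys, 2021). For a single bounded mean, Shekhar & Ramdas (2023) and Deep et al. (2025) relate optimal widths to reverse-KL projections. None of these works imposes a calibration constraint.

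Our coverage proof smooths a KL ball in a weaker metric, an idea used by Liu et al. (2023) with Wasserstein and Lévy–Prokhorov distances. It rests on the chain-rule approach to Sanov's theorem (Dupuis & Ellis, 1997; Lacker, 2020). Our metric compares moments of mixtures. Power series over tuples of predictors are due to Germain et al. (2006), and PAC–Bayes bounds for martingales to Seldin et al. (2012). The steps specific to our problem are a stability estimate for the prior-constrained endpoint (Lemma 10) and a converse that loses only $O(N^{-1/2})$ at every precision (Appendix C).

## 2 PRELIMINARIES AND PROBLEM SETUP

We use the model of [CF, Section 5.2]. Loss vectors $Z_1,\dots,Z_N$ are i.i.d. from a law $D$ on $\mathcal Z=\{0,1\}^M$, with empirical law $\widehat D$. The prior $P$ has positive coordinates. Write $Df=\mathbb E_Df(Z)$, $r(D)=\mathbb E_DZ$, $\hat r=r(\widehat D)$, and $b=b(D)=P\cdot r(D)$.

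With independent uniforms $V_i$, the count $K_P=\sum_i\mathbf 1\{V_i\le P\cdot Z_i\}$ has law $\mathrm{Bin}(N,b)$. Put $G_k(p)=\Pr\{\mathrm{Bin}(N,p)\le k\}$. For $k<N$, the endpoint $\mathrm{CP}_\delta(k)$ solves $G_k(p)=\delta$, and $\mathrm{CP}_\delta(N)=1$. We abbreviate $c_k=\mathrm{CP}_\delta(k)$ and $c=c_{K_P}$. Then $\Pr_D\{c<b\}\le\delta$, and $\Pr_D\{c\le b\}\le\delta$ if $b<1$.

A *rule* $U(Q)\in[0,1]$ is a measurable function of the posterior, the sample and the uniforms. It belongs to $\mathcal A^+$ if the following hold under every law $D$:

1. With probability at least $1-\delta$, $Q\cdot r(D)\le U(Q)$ for all $Q$.
2. Almost surely, $U(P)\le c+\epsilon$.

The subclass $\mathcal A^\pm$ requires $|U(P)-c|\le\epsilon$. Let $\mathcal Q=\{Q:\mathrm{KL}(Q\|P)\le K\}$, and let $w(U;D)$ be the $(1-\tau)$-quantile of the width $W(U)=\sup_{Q\in\mathcal Q}[U(Q)-Q\cdot\hat r]_+$. For $\star\in\{+,\pm\}$, the optimal widths are
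$$\mathfrak R^{\rm loc}_\star(D)=\inf_{U\in\mathcal A^\star}w(U;D),\qquad \mathfrak R^{\rm glob}_\star=\inf_{U\in\mathcal A^\star}\sup_Dw(U;D).$$

The local frontier with slack $s\in\mathbb R$ is
$$A_\lambda(D;s)=\sup\big\{[Q\cdot(r(E)-r(D))]_+:\ Q\in\mathcal Q,\ \mathrm{KL}(D\|E)\le\lambda,\ b(E)\le b+s\big\},$$
with value zero if no law $E$ is feasible. The frontier of [CF] is $A_\lambda(D)=A_\lambda(D;0)$. The worst-law frontier uses
$$\gamma(Q)=\max_{\|v\|_\infty\le1,\ P\cdot v=0}Q\cdot v,\qquad\Gamma=\max_{Q\in\mathcal Q}\gamma(Q),\qquad\nu(\lambda)=\max\{u'-u:\mathrm{kl}(u,u')\le\lambda\}.$$
Taking $u=1/2$ and using Pinsker's inequality gives
$$\tfrac12\sqrt{1-e^{-2\lambda}}\le\nu(\lambda)\le\sqrt{\lambda/2}.\tag{1}$$

Unless stated otherwise,
$$\ell=\Big[\log\frac1{\epsilon\sqrt N}\Big]_+,\qquad\lambda=\frac\ell N,\qquad a=\min\{1,\sqrt\lambda\},\qquad x_N=\sqrt{\frac{K+1}N},$$
$$\varphi_\lambda(x)=x\sqrt{1+\lambda e^{-\lambda}\log(1+1/x)}.$$
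At $\epsilon=0$ we set $\lambda=\infty$ and $\lambda e^{-\lambda}=0$. Constants $C$ depend only on $\delta,\tau$. Constants $C'$ may also depend on a number $b_0\in(0,1/2]$. Both may change from line to line.

## 3 THE FRONTIER AT EVERY SAMPLE SIZE

**Theorem 1 (Finite-sample calibration frontier).** *Fix $\delta,\tau\in(0,1)$. For all $N,M\ge1$, positive $P$ and $\epsilon\ge0$, the rule $U^*$ in (8) belongs to $\mathcal A^\pm$ and does not depend on $D$, $K$ or $\tau$. The following hold for every $K\ge0$.*

*(a) In the worst case over laws,*
$$\Gamma\nu(\lambda)-\frac C{\sqrt N}\le\mathfrak R^{\rm glob}_+\le\mathfrak R^{\rm glob}_\pm\le\sup_Dw(U^*;D)\le\Gamma\nu(\lambda)+C\sqrt{\frac{K+1}N}.$$

*(b) For every $D$, $\ w(U^*;D)\le A_\lambda(D;\eta)+\eta$, where $\eta=C\varphi_\lambda(x_N)$.*

*(c) If $b_0\le b\le1-b_0$, then*
$$\mathfrak R^{\rm loc}_+(D)\ge A_\lambda\big(D;-C'/\sqrt N\big)-C'/\sqrt N.$$
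*If also $\delta+\tau<1$, then $\mathfrak R^{\rm loc}_+(D)\ge A_\lambda(D)-C'/\sqrt N$.*

The logarithm in $\varphi_\lambda$ matters only for nearly exponential tolerance. We have $\varphi_\lambda(x_N)\le\sqrt2\,x_N$ whenever $\lambda\le1/\log(N+1)$ or $\epsilon=0$.

The slack reflects the sampling error of CP itself. Its effect depends on how cheaply an alternative law can lower the prior risk, which we measure by $\omega=D|P\cdot Z-b|+ab$.

**Corollary 2 (Uniform attainment).** *If $b_0\le b\le1-b_0$, then $\mathfrak R^{\rm loc}_+(D)$, $\mathfrak R^{\rm loc}_\pm(D)$ and $w(U^*;D)$ all differ from $A_\lambda(D)$ by at most*
$$C'\min\big\{\varphi_\lambda(x_N)/\omega,\ \varphi_\lambda(x_N)^{1/2}\big\}.$$
*If $K=o(N)$, this tends to zero uniformly in $M$, $P$, $\epsilon$ and such $D$.*

At fixed $\lambda>0$ and $K$, we have $\omega\ge ab_0$, so the error is $O(\sqrt{\log N/N})$. Appendix C.3 deduces the limits in [CF, Theorems 6 and 7], including those for boundary prior risks.

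*Proof idea.* Moving CP by $\epsilon$ releases failure probability of order $\epsilon\sqrt N=e^{-\ell}$. Consecutive CP endpoints are $O(1/N)$ apart, so every law with interior prior risk is very close to one under which the prior uses the rest of the budget. Wherever CP covers, a calibrated rule therefore behaves like a bound with failure probability $O(e^{-\ell})$. A change of measure gives the converse.

For the upper bound, we show that with probability $1-e^{-\ell}$ the sample nearly shares all mixture moments with some law within KL distance $(\ell+O(1))/N$ of the truth. The power series of the logarithm converts this into a comparison of reverse-KL endpoints. Posterior complexity then enters as an additive margin and leaves the radius unchanged.

## 4 THE COST OF SUBEXPONENTIAL PRECISION

For fixed $K$, Theorem 1(a) and (1) give a worst-law width of $\Gamma\sqrt{\ell/(2N)}+O(N^{-1/2}+\lambda^{3/2})$. In a fixed model with $\Gamma>0$, root-$N$ width is thus possible exactly when $\epsilon\sqrt N$ stays bounded away from zero.

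For a given law, regress the posterior loss on the prior loss with a nonnegative coefficient:
$$\beta_Q=\frac{[\mathrm{Cov}_D(Q\cdot Z,P\cdot Z)]_+}{\mathrm{Var}_D(P\cdot Z)},\qquad\sigma_Q^2=\mathrm{Var}_D\big((Q-\beta_QP)\cdot Z\big).$$
Set $\beta_Q=0$ if the denominator vanishes. Put $\sigma=\max_{\mathcal Q}\sigma_Q$ and $B=1+\max_{\mathcal Q}\beta_Q$.

**Corollary 3 (Residual-variance law).** *If $\delta+\tau<1$, $\epsilon>0$ and $b_0\le b\le1-b_0$, then for both classes of rules,*
$$\big|\mathfrak R^{\rm loc}_\star(D)-\sigma\sqrt{2\ell/N}\big|\le C'B\,(\ell/N+x_N).$$

In a fixed model with $\sigma>0$, the optimal width is therefore asymptotic to $\sigma\sqrt{2\ell/N}$ whenever $\ell\to\infty$ and $\ell=o(N)$. The confidence levels appear only in the next term. Let $z_u$ be the standard normal $u$-quantile.

**Theorem 4 (Exact second-order term).** *Fix $M,P,K,D$ with $\sigma>0$, and fix $\delta,\tau$ with $\delta+\tau<1$. If $\ell\to\infty$ and $\ell=o(\sqrt N)$, then for both classes of rules,*
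$$\sqrt N\,\mathfrak R^{\rm loc}_\star(D)=\sigma\sqrt{2\ell}+\max_{Q\in\mathcal Q:\ \sigma_Q=\sigma}(\beta_Q\zeta)+o(1),$$
*where $\zeta=z_{1-\delta}\sqrt{b(1-b)}+z_{1-\tau}\sqrt{b(1-b)-\mathrm{Var}_D(P\cdot Z)}$.*

Here $\zeta/\sqrt N$ is the asymptotic width quantile of CP at the prior. The part of the posterior loss explained by the prior loss is certified at this ordinary price. Only the residual pays for calibration.

**A low-risk example.** Consider the task of [CF, Theorem 1], where $D$ gives masses $p,p,1-2p$ to $(1,0),(0,1),(0,0)$ and $0<p<1/2$. Take a uniform prior, $K=\log2$ and $\epsilon=1/N$. Then $\beta_Q=1$ and $\sigma^2=p/2$, so
$$\sqrt N\,\mathfrak R^{\rm loc}_\star(D)=\sqrt{\tfrac p2\log N}+z_{1-\delta}\sqrt{p(1-p)}+z_{1-\tau}\sqrt{p/2}+o(1).$$

## 5 HOW LARGE CAN THE KL BUDGET BE?

**Theorem 5 (Selection and calibration exponents add).** *Let $2\delta+\tau<1$ and $\epsilon>0$. Let $P$ be uniform on an even number $M$ of predictors, and let $K=\log M$. Then*
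$$\nu\Big(\lambda+\frac KN\Big)-\frac C{\sqrt N}\le\mathfrak R^{\rm glob}_\star\le\nu\Big(\lambda+\frac KN\Big)+C\sqrt{\frac{\log(N+1)}N}.$$
*The lower bound holds even if the supremum over laws is restricted to $b=1/2$.*

At $\lambda=0$, (1) shows that the width has order at least $\sqrt{K/N}$ for $C\le K\le N$. The remainder in Theorem 1(a) therefore has the best possible order.

Moreover, $A_\lambda(D)\le\nu(\lambda)$ for every $D$. The function $\nu$ is strictly increasing on $[0,\infty)$, since a maximizing pair can be chosen with $u'<1$. Hence, if $\lambda$ is fixed and finite and $K/N$ has a positive limit, no rule attains $A_\lambda(D)$ uniformly. The condition $K=o(N)$ for attainment in Corollary 2 is sharp.

## 6 DISCUSSION AND CONCLUSION

A tolerance $\epsilon\le N^{-1/2}$ at the prior acts as a failure probability of order $\epsilon\sqrt N$ for everything that the prior risk does not reveal. Our results make this precise at every sample size, from root-$N$ tolerance to exact recovery.

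Some limitations remain. The constants are not tuned for numerical use, and we do not claim that $U^*$ is continuous in $Q$. We do not know whether the logarithm in $\varphi_\lambda$ is needed, and we do not find the second-order constant beyond $\ell=o(\sqrt N)$. Our remainders also do not resolve widths below $N^{-1/2}$, so [CF, Theorem 76] remains more precise on its deterministic task.

## PROOF GUIDE AND NOTATION

Appendix A collects elementary estimates. Appendix B constructs $U^*$ and proves the upper bounds in Theorem 1. Appendix C proves its lower bounds, Corollary 2 and Theorem 5. Appendix D proves Corollary 3 and Theorem 4. No result of [CF] is assumed.

We write $\delta_{\mathbf 0}$ and $\delta_{\mathbf 1}$ for the point masses at the all-zero and all-one loss vectors. *Change of measure* refers to the inequality $Ff\le\mathrm{KL}(F\|E)+\log Ee^f$.

## A ELEMENTARY ESTIMATES

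**Lemma 6 (CP endpoints).** *Put $h(u)=\sqrt{\frac12\log(1/\min\{u,1-u\})}$.*

*(i) $|\mathrm{CP}_u(k)-k/N|\le h(u)/\sqrt N$.*

*(ii) Let $\delta_1=(1+\delta)/2$ and $C_\delta=2\{h(\delta)+h(\delta_1)\}/\{\delta\log(\delta_1/\delta)\}$. For $0\le\alpha\le\delta/2$, we have $0\le\mathrm{CP}_{\delta-\alpha}(k)-c_k\le C_\delta\alpha/\sqrt N$.*

*(iii) Let $I\subset(0,1)$ be compact. If $N\ge N_0(\delta,I)$ and $c_j\in I$, then $c_{j+1}\le c_j+2/N$.*

Parts (i) and (ii) are versions of [CF, Lemmas 51 and 72]. Their Lemma 75 contains a spacing bound like (iii) near $1/2$.

*Proof.* The case $k=N$ is trivial. Otherwise, (i) is Hoeffding's inequality at the root.

For (ii), $G_k$ is the survival function of a log-concave beta density, so $-\log G_k$ is convex. Comparing adjacent chords gives
$$\mathrm{CP}_{\delta-\alpha}(k)-c_k\le\frac{\log(\delta/(\delta-\alpha))}{\log(\delta_1/\delta)}\{c_k-\mathrm{CP}_{\delta_1}(k)\}.$$
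Now use (i) and $\log(\delta/(\delta-\alpha))\le2\alpha/\delta$.

For (iii), put $p=c_j$. Couple $X\sim\mathrm{Bin}(N,p)$ and $X'\sim\mathrm{Bin}(N,p+2/N)$ by common uniforms. Then
$$G_{j+1}(p+2/N)\le\delta-\Pr\{X=j,\ X'-X\ge2\}+\Pr\{X=j+1,\ X'=X\}.$$
Given $X$, the increment $X'-X$ is binomial with $N-X$ trials and parameter $2/(N(1-p))$. By (i), for $X\in\{j,j+1\}$ it converges to a Poisson variable of mean two, and $\Pr\{X=j+1\}/\Pr\{X=j\}\to1$. Both limits are uniform over $p\in I$. Since $1-3e^{-2}>e^{-2}$, the right side is eventually below $\delta$. □

**Lemma 7 (Frontier regularity).**

*(i) If $s\ge0$ and $0\le\lambda\le\lambda'<\infty$, then $A_{\lambda'}(D;s)\le A_\lambda(D;s)+\sqrt{\lambda'-\lambda}$ and $\nu(\lambda')\le\nu(\lambda)+\sqrt{\lambda'-\lambda}$.*

*(ii) If $b>0$ and $s\ne0$, then $|A_\lambda(D;s)-A_\lambda(D)|\le\min\{a,16|s|/\omega\}\le4\sqrt{|s|/b}$.*

*Proof.* By Pinsker's inequality, $\mathrm{KL}(D\|E)\le\lambda$ implies $|Q\cdot(r(E)-r(D))|\le a$.

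For (i), assume $\lambda<\lambda'$ and mix a feasible $E$ with $D$, giving $D$ weight $1-\lambda/\lambda'$. The mixture is feasible at radius $\lambda$. The objective falls by at most $(1-\lambda/\lambda')\sqrt{\lambda'}\le\sqrt{\lambda'-\lambda}$. The same argument applies to $\nu$.

For (ii), both frontiers lie in $[0,a]$, so assume $a>0$. Let $f=\mathrm{sign}(P\cdot Z-b)$, and set
$$dE_1=\{1-\tfrac a4(f-Df)\}\,dD,\qquad E_2=(1-a^2/2)D+(a^2/2)\delta_{\mathbf 0}.$$
The inequality $-\log(1+y)\le-y+y^2$ for $y\ge-1/2$ gives $\mathrm{KL}(D\|E_i)\le a^2\le\lambda$. So $E_*=(E_1+E_2)/2$ lies in the KL ball, and direct calculation gives $b(E_*)\le b-a\omega/8$.

Put $u=8|s|/(a\omega)$. If $u>1$, the bound $a$ suffices. Otherwise, mixing in $E_*$ with weight $u$ turns a law feasible at slack $\max\{s,0\}$ into one feasible at slack $\min\{s,0\}$. This costs at most $2au=16|s|/\omega$. The last inequality follows from $\omega\ge ab$. □

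## B THE ATTAINING RULE

### B.1 A metric built from mixture moments

Consider the $2M+1$ features $z_h$, $1-z_h$ and $1$. Let $\Pi$ give them masses $P_h/3$, $P_h/3$ and $1/3$. For a probability vector $\rho$ on features, let $Y_\rho:\mathcal Z\to[0,1]$ be their $\rho$-average. Define
$$d(F,F')=\sup_{k\ge1,\ \rho}\frac{\big|(FY_\rho^k+k^{-2})^{1/2}-(F'Y_\rho^k+k^{-2})^{1/2}\big|}{\sqrt{k\{\mathrm{KL}(\rho\|\Pi)+1\}}}.$$
Then $d\le1$. As a supremum of continuous convex functions, $d(\cdot,F')^2$ is convex and lower semicontinuous.

**Lemma 8 (Moments under dependent sampling).** *Let $(Z_1,\dots,Z_N)$ have any joint law. Let $F_i$ be the conditional law of $Z_i$ given the past, and put $\bar F=N^{-1}\sum_iF_i$. Then $\mathbb E\,Nd(\bar F,\widehat D)^2\le50$.*

*Proof.* Let $f$ be a product of features, so that $f$ is binary. For $|\theta|\le1$, we have $F_ie^{\theta f}\le\exp\{(\theta+\theta^2)F_if\}$. Hence
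$$e(f,\theta)=\exp\big\{N[\theta(\widehat D-\bar F)f-\theta^2\bar Ff]\big\}$$
has mean at most one. Write $\mathbb E_{\Pi^k}$ for the average over products of $k$ features drawn independently from $\Pi$. Since $2/(e-1)^2<1$,
$$\Xi=\sum_{k=1}^N\ \sum_{1\le n\le\sqrt{N/k}}\ \sum_\pm e^{-k-n}\,\mathbb E_{\Pi^k}\,e\big(f,\pm n\sqrt{k/N}\big)$$
also has mean at most one. By Markov's inequality, $\mathbb E[\log\Xi]_+\le1$.

Fix $\rho$ and $k\le N$. Put $p=\bar FY_\rho^k$, $\hat p=\widehat DY_\rho^k$, and $L=\{\mathrm{KL}(\rho\|\Pi)+1\}(1+[\log\Xi]_+)$. The mean of $f$ under $\rho^k$ is $Y_\rho^k$. Change of measure from $\Pi^k$ to $\rho^k$ therefore gives, for each $n$ in the sum and $\theta=n\sqrt{k/N}$,
$$|\hat p-p|\le\theta p+\frac{kL+n}{N\theta}=\sqrt{\frac kN}\Big(np+\frac Ln+\frac1k\Big).$$
Take $n=\lfloor\min\{\sqrt{L/p},\sqrt{N/k}\}\rfloor\ge1$, so that $1/n\le2\sqrt{p/L}+2\sqrt{k/N}$. With $y=\sqrt{kL/N}$, we get
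$$|\hat p-p|\le3y\sqrt p+2y^2+y/k\le4y\sqrt{p+k^{-2}}+2y^2.$$
Let $\Delta$ and $\Sigma$ be the absolute difference and the sum of $\sqrt{p+k^{-2}}$ and $\sqrt{\hat p+k^{-2}}$. Then $\Delta\Sigma\le4y\Sigma+2y^2$ and $\Delta\le\Sigma$, which forces $\Delta\le5y$. For $k>N$ this is trivial, because $y>1$. Thus $Nd(\bar F,\widehat D)^2\le25(1+[\log\Xi]_+)$. □

**Lemma 9 (A smoothed KL ball).** *Under $D^N$, with probability at least $1-\alpha$, there is a law $F$ with $Nd(F,\widehat D)^2\le51$ and $N\,\mathrm{KL}(F\|D)\le\log(1/\alpha)+51$.*

*Proof.* If $\alpha=0$, take $F=\widehat D$. Otherwise, for $\theta\ge0$, put
$$g_\theta=N\min_{F\ll D}\{\theta\,d(F,\widehat D)^2+\mathrm{KL}(F\|D)\}.$$
Let $\mu$ be the law on $\mathcal Z^N$ proportional to $e^{g_\theta}D^N$, and form $\bar F$ under $\mu$. The chain rule and convexity give $\mathrm{KL}(\mu\|D^N)\ge N\,\mathbb E_\mu\mathrm{KL}(\bar F\|D)$. Using $\bar F$ in the minimum and applying Lemma 8,
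$$\log\mathbb E_{D^N}e^{g_\theta}=\mathbb E_\mu g_\theta-\mathrm{KL}(\mu\|D^N)\le50\theta.$$
Since $\sum_{n\ge1}e^{-n}<1$, with probability at least $1-\alpha$ we have $g_n\le\log(1/\alpha)+51n$ for all integers $n\ge1$. By monotonicity in $\theta$, this implies $\sup_{\theta\ge0}(g_\theta-51\theta)\le\log(1/\alpha)+51$.

The objective is affine in $\theta$, and it is convex and lower semicontinuous in $F$ on a compact convex set. By the minimax theorem, the supremum equals $\min\{N\,\mathrm{KL}(F\|D):Nd(F,\widehat D)^2\le51\}$. □

### B.2 Stability of the constrained endpoint

For any $\lambda\in(0,\infty]$, define
$$H_\lambda(F,Q,y)=\max\{Q\cdot r(E):\mathrm{KL}(F\|E)\le\lambda,\ b(E)\le y\},\qquad\max\varnothing=-\infty.$$

**Lemma 10 (Stability).** *Let $x>0$ satisfy $d(F,F')\sqrt{\mathrm{KL}(Q\|P)+3}\le x$, and put $\Delta=25\varphi_\lambda(x)$. Then, for all $y$,*
$$H_\lambda(F',Q,y)\le H_\lambda(F,Q,y+\Delta)+\Delta.\tag{2}$$
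*Also, $|Q\cdot(r(F)-r(F'))|\le3x$ and $|b(F)-b(F')|\le3x$.*

*Proof.* **Step 1: reduction to one mixture.** The minimax theorem on the compact convex KL ball gives
$$H_\lambda(F,Q,y)=\inf_{\beta\ge0}\Big\{\beta y+\max_{\mathrm{KL}(F\|E)\le\lambda}(Q-\beta P)\cdot r(E)\Big\}.\tag{3}$$
Fix $\beta$. Let $\rho$ give mass $[Q_h-\beta P_h]_+/(1+\beta)$ to $z_h$, mass $[\beta P_h-Q_h]_+/(1+\beta)$ to $1-z_h$, and the remaining mass to the constant feature. Then $Y=Y_\rho$ has maximum one, and $(1+\beta)Y(z)-(Q-\beta P)\cdot z$ is constant in $z$.

The three kinds of masses are at most $Q_h$, $P_h$ and $1$, respectively. Hence
$$\mathrm{KL}(\rho\|\Pi)\le\log3+\sum_hQ_h[\log(Q_h/P_h)]_+\le\log3+\mathrm{KL}(Q\|P)+1/e\le\mathrm{KL}(Q\|P)+2.$$
With $p_k=FY^k$ and $p'_k=F'Y^k$, it follows that $|\sqrt{p_k+k^{-2}}-\sqrt{p'_k+k^{-2}}|\le x\sqrt k$. The case $k=1$, $\beta=0$, applied to $Q$ and to $P$, proves the last two claims. Squaring gives
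$$p'_k-p_k\le2x\sqrt{kp_k}+2x/\sqrt k+x^2k.\tag{4}$$
Let $\Phi(F)=\max\{EY:\mathrm{KL}(F\|E)\le\lambda\}$. By (3), it suffices to prove $\Phi(F')\le\Phi(F)+\Delta$. This is trivial if $\lambda=\infty$ or $x\ge1$, so exclude those cases.

**Step 2: a shifted dual point.** For a finite alphabet, $0<\lambda<\infty$ and $\max Y=1$, the dual representation of Van Parys et al. (2021) states that
$$\Phi(F)=\min_{t\ge1}\{t-\kappa_F(t)\},\qquad\kappa_F(t)=e^{-\lambda}\exp\{F\log(t-Y)\}.$$
The function $\kappa_F$ is concave and increasing. Let $t_*$ be a minimizer, and put $t=t_*+x$, $\kappa=\kappa_F(t)$ and $u=\kappa/(t-Y)$. Then $\kappa\le e^{-\lambda}t$ and $t-\kappa\le\Phi(F)+x$.

The dual objective has nonnegative derivative at $t$, which means that $Fu\le1$. Also $F\log u=-\lambda$, so $F(u-1-\log u)\le\lambda$. The integrand is nonnegative, and it is at least $u/4$ when $u>3$. Therefore
$$F[u\mathbf 1\{u>3\}]\le4\lambda.\tag{5}$$
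Use the same $t$ for $F'$. The bound $1-e^{-v}\le v$ and the series of the logarithm give
$$\Phi(F')-\Phi(F)\le x+\kappa\,(F-F')\log(t-Y)=x+\kappa\sum_{k\ge1}\frac{p'_k-p_k}{kt^k}.\tag{6}$$

**Step 3: summing the series.** Insert (4) into (6). The second term of (4) contributes at most $2x\sum_kk^{-3/2}\le6x$. The third contributes at most $x^2t/(t-1)\le2x$, since $t\ge1+x$. For the first, split $p_k=p_k^0+p_k^1$ according to whether $u\le3$ or $u>3$.

On $\{u\le3\}$, we have $Y\le\min\{1,t-\kappa/3\}$. So $t^{-k}\sqrt{p_k^0}\le q^k$, where $q=t^{-1}\min\{1,t-\kappa/3\}^{1/2}$. Here $q\le1/t$ and $1-q\ge\kappa/(6t)$, whence
$$\kappa\sum_kt^{-k}\sqrt{p_k^0/k}\le\frac{\kappa q}{1-q}\le6.$$
For the other part, (5) gives $\sum_kt^{-k}p_k^1=F[\frac Y{t-Y}\mathbf 1\{u>3\}]\le4\lambda/\kappa$. Also, $t\log\frac t{t-1}\le1+\log(1+1/x)$. By Cauchy–Schwarz,
$$\kappa\sum_kt^{-k}\sqrt{p_k^1/k}\le2\sqrt{\lambda\kappa\log\frac t{t-1}}\le2\sqrt{\lambda e^{-\lambda}\{1+\log(1+1/x)\}}\le\frac{2\varphi_\lambda(x)}x.$$
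The right side of (6) is thus at most $x+6x+2x+12x+4\varphi_\lambda(x)\le\Delta$. □

### B.3 Construction and upper bounds in Theorem 1

Set $\alpha=e^{-\ell}\min\{\delta/2,1/C_\delta\}$ and $c'=\mathrm{CP}_{\delta-\alpha}(K_P)$. Since $e^{-\ell}\le\epsilon\sqrt N$, Lemma 6(ii) gives $c\le c'\le c+\epsilon$. Put
$$\bar\lambda=\frac{\log(1/\alpha)+51}N,\qquad x_Q=\sqrt{\frac{51\{\mathrm{KL}(Q\|P)+3\}}N},\qquad\Delta_Q=25\varphi_{\bar\lambda}(x_Q),$$
$$\begin{aligned}U_1(Q)&=H_{\bar\lambda}(\widehat D,Q,c'+\Delta_Q)+\Delta_Q,\\ U_2(Q)&=Q\cdot\hat r+\gamma(Q)\nu(\bar\lambda)+2[c'-P\cdot\hat r]_++9x_Q.\end{aligned}\tag{7}$$
The rule is the following quantity, clipped to $[0,1]$:
$$U^*(Q)=\max\Big\{\min\{U_1(Q),\ U_2(Q),\ c'+\mathrm{TV}(P,Q)\},\ c-\mathrm{TV}(P,Q)\Big\}.\tag{8}$$
It depends on the data only through the finitely many values of $(\widehat D,K_P)$, and it is Borel in $Q$ by (3). At the prior, $c\le U^*(P)\le c'\le c+\epsilon$.

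**Coverage.** With probability at least $1-\delta$, we have $b\le c'$ and a law $F$ as in Lemma 9. On this event, $Q\cdot r(D)\le c'+\mathrm{TV}(P,Q)$ for all $Q$. The true law is feasible for $H_{\bar\lambda}(F,Q,c')$, so (2) gives $Q\cdot r(D)\le U_1(Q)$.

For $U_2$, linear programming duality gives $\gamma(Q)=\min_s\|Q-sP\|_1$. The objective is one at $s=0$ and is always at least $|1-s|$, so a minimizer lies in $[0,2]$. Hence
$$Q\cdot v\le\gamma(Q)\|v\|_\infty+2[P\cdot v]_+\qquad\text{for all }v.$$
For $v=r(D)-r(F)$, data processing gives $\|v\|_\infty\le\nu(\bar\lambda)$. The last two claims of Lemma 10 now give $Q\cdot r(D)\le U_2(Q)$. Thus $U^*\in\mathcal A^\pm$.

**Width.** Apply Lemma 8 to $D^N$, for which $\bar F=D$. By Markov's inequality, Hoeffding's inequality and Lemma 6(i), with probability at least $1-\tau$,
$$d(\widehat D,D)\le C/\sqrt N\qquad\text{and}\qquad c'\le b+C/\sqrt N.$$
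On this event, Lemma 10 gives $|Q\cdot(\hat r-r(D))|\le Cx_N$ for all $Q\in\mathcal Q$, including $P$. The floor $c-\mathrm{TV}(P,Q)$ exceeds $Q\cdot\hat r$ by at most $c-P\cdot\hat r\le Cx_N$.

Since $\lambda\le\bar\lambda\le\lambda+C/N$, Lemma 7(i) gives $U_2(Q)-Q\cdot\hat r\le\Gamma\nu(\lambda)+Cx_N$ on $\mathcal Q$. This is the upper bound in (a).

The function $\varphi_{\bar\lambda}$ is increasing, and $\varphi_{\bar\lambda}(tx)\le t\varphi_{\bar\lambda}(x)$ for $t\ge1$. Also $\bar\lambda e^{-\bar\lambda}\le\lambda e^{-\lambda}+C/N$, so $\varphi_{\bar\lambda}(x_N)\le C\varphi_\lambda(x_N)$. Applying (2) with $F'=\widehat D$ and $F=D$ therefore yields
$$U_1(Q)\le H_{\bar\lambda}(D,Q,b+\eta)+\eta\le Q\cdot r(D)+A_{\bar\lambda}(D;\eta)+\eta,$$
with $\eta=C\varphi_\lambda(x_N)$. Subtract $Q\cdot\hat r$, apply Lemma 7(i), and enlarge $C$. This proves (b). □

## C LOWER BOUNDS FOR ALL ADMISSIBLE RULES

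### C.1 Two lemmas

**Lemma 11 (Calibration forces high confidence).** *Fix $b_1\in(0,1/4]$. There is $C_1=C_1(\delta,b_1)$ such that the following hold for $N\ge C_1$, $\epsilon\le N^{-1/2}$, $U\in\mathcal A^+$ and any law $E$. Let $\mathcal F$ be the event that $U(Q)<Q\cdot r(E)-C_1/N$ for some $Q$ in a fixed finite set.*

*(i) If $b_1\le b(E)\le1-b_1$, then $\Pr_E(\mathcal F\cap\{c>b(E)\})\le C_1e^{-\ell}$.*

*(ii) If $b(E)<b_1$, then $\Pr_E(\mathcal F\cap\{c>2b_1\})\le e^{C_1\sqrt N-\ell}$.*

*Proof.* Suppose that $j<N$ and that a law $E'\ge(1-u)E$ has prior risk $p>c_j+\epsilon$. Suppose also that $Q\cdot r(E')\ge Q\cdot r(E)-C_1/N$ for all $Q$. Under $E'$, calibration makes the rule fail at $P$ on $\{K_P\le j\}$. It also fails on the disjoint event $\mathcal F\cap\{K_P>j\}$. Coverage under $E'$ therefore gives
$$\Pr_E(\mathcal F\cap\{K_P>j\})\le(1-u)^{-N}\{\delta-G_j(p)\}\le(1-u)^{-N}(p-c_j)\max_{[c_j,p]}|G_j'|.\tag{9}$$
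Here $|G_j'(t)|=N\Pr\{\mathrm{Bin}(N-1,t)=j\}$. This is at most $N$, and it is $O(\sqrt N)$ uniformly for $t$ in a compact subset of $(0,1)$.

For (i), let $j$ be the largest index with $c_j+\epsilon<b(E)$. For large $N$, Lemma 6(i) shows that $j$ exists and that $c_j\in[b_1/2,1-b_1]$. Lemma 6(iii) then gives $b(E)-c_j-\epsilon\le2/N$. For $p\in(c_j+\epsilon,b(E)]$, take $E'=(1-u)E+u\delta_{\mathbf 0}$ with $u=1-p/b(E)\le2/(Nb_1)$. Posterior risks fall by at most $u$, and $(1-u)^{-N}$ is bounded. Let $p\downarrow c_j+\epsilon$ in (9). The bound is $O(\epsilon\sqrt N)=O(e^{-\ell})$, and $c>b(E)$ implies $K_P>j$.

For (ii), let $j$ be the smallest index with $c_j\ge b(E)$. By Lemma 6(i), $c_j\le b(E)+O(N^{-1/2})\le2b_1$. Take $E'=(1-u)E+u\delta_{\mathbf 1}$ with prior risk $p$ slightly above $c_j+\epsilon$. Then $u=O(N^{-1/2})$, and no posterior risk falls. As $p\downarrow c_j+\epsilon$, (9) gives the bound $e^{O(\sqrt N)}N\epsilon$. □

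**Lemma 12 (A cheaper nearby alternative).** *Let $N\,\mathrm{KL}(D\|E_0)\le L<\infty$ and $0<T\le\sqrt L/2$. Put $\theta=T/\sqrt L$ and $E=(1-\theta)E_0+\theta D$. Then*
$$\Pr_D\Big\{\sum_{i=1}^N\log\frac{D(Z_i)}{E(Z_i)}>L-\frac{T\sqrt L}4\Big\}\le\frac2{T^2}.$$

*Proof.* On the support of $D$, put $u=E/D$, so that $Du\le1$. Let $V=D\log^2u$ and $I(t)=\mathrm{KL}(D\|(1-t)E_0+tD)$. Then
$$-(1-\theta)I'(\theta)=D(1/u-1)\ge D(1/u+u-2)\ge V.$$
Convexity of $I$ gives $I(\theta)\le I(0)-\theta V$. Since $I(1)=0$, it also gives $I(\theta)\le(1-\theta)I(0)$. Averaging these bounds,
$$NI(\theta)\le L-\theta L/2-\theta NV/2.$$
By Chebyshev's inequality, except with probability $2/T^2$, the sum exceeds $NI(\theta)$ by at most $T\sqrt{NV/2}\le\theta NV/2+T^2/(4\theta)$. Add the two bounds and substitute $\theta$. □

### C.2 Lower bounds in Theorem 1

**Part (c).** By enlarging $C'$, we may assume that $N$ is large. Take $s=-z/\sqrt N$, with $z$ a large constant. By Lemma 6(i) and Hoeffding's inequality, $\Pr_D\{c\le b+s/2\}\le\pi_0$ for a constant $\pi_0<1-\tau$. If $\delta+\tau<1$, we may instead take $s=0$ and $\pi_0=\delta$.

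Put $b_1=b_0/4$, and let $T\ge1$ be a large constant. Suppose first that $\epsilon>0$. If $\sqrt\ell<2T$, then $A_\lambda(D;s)\le2T/\sqrt N$, and there is nothing to prove. The same is true if $A_\lambda(D;s)=0$.

Otherwise, let $(Q,E_0)$ attain $A_\lambda(D;s)$, and form $E$ by Lemma 12 with $L=\ell$. Then $b(E)\le b+s/2$ and
$$Q\cdot(r(E)-r(D))\ge A_\lambda(D;s)-\theta\sqrt\lambda=A_\lambda(D;s)-T/\sqrt N.$$
For $U\in\mathcal A^+$, consider
$$\mathcal B=\{c>b+s/2,\ U(Q)<Q\cdot r(E)-C_1/N\}.$$
If $b(E)\ge b_1$, Lemma 11(i) applies. If $b(E)<b_1$, Pinsker's inequality gives $\sqrt\ell\ge b_0\sqrt N$, and Lemma 11(ii) applies because $b+s/2\ge2b_1$. In both cases, $\Pr_E(\mathcal B)\le e^{C_2\sqrt\ell-\ell}$, with $C_2$ independent of $T$.

The uniforms cancel from the likelihood ratio. For $T>4C_2$, Lemma 12 therefore gives
$$\Pr_D(\mathcal B)\le2/T^2+e^{(C_2-T/4)\sqrt\ell}\le2/T^2+e^{C_2-T/4}.$$
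Also, $Q\cdot\hat r\le Q\cdot r(D)+T/\sqrt N$ except with probability $e^{-2T^2}$. Choose $T$ so that these two error probabilities and $\pi_0$ sum to less than $1-\tau$. Then, with probability greater than $\tau$,
$$W(U)\ge A_\lambda(D;s)-2T/\sqrt N-C_1/N.$$
This bounds the quantile from below.

If $\epsilon=0$, use $\theta=N^{-1/2}$ in the definition of $E$. Lemma 11 gives $\Pr_E(\mathcal B)=0$, and $D\ll E$ gives $\Pr_D(\mathcal B)=0$. The conclusion follows as before. □

**Part (a).** Let $C_0$ be the constant in (c) for $b_0=1/2$. If $a\le4C_0/\sqrt N$, the claim is trivial, since $\Gamma\nu(\lambda)\le a$. Otherwise, put $\pi=4C_0/(a\sqrt N)<1$.

Let $(Q,v)$ attain $\Gamma$, and let $(u,u')$ attain $\nu(\lambda)$. Let $F_\pm$ be the product Bernoulli laws with means $(\mathbf 1\pm v)/2$. Both have prior risk $1/2$. Define
$$\begin{aligned}D&=(1-\pi)\{(1-u)F_-+uF_+\}+\pi\{\tfrac12\delta_{\mathbf 0}+\tfrac12\delta_{\mathbf 1}\},\\ E&=(1-\pi)\{(1-u')F_-+u'F_+\}+\pi\{(\tfrac12+\tfrac a4)\delta_{\mathbf 0}+(\tfrac12-\tfrac a4)\delta_{\mathbf 1}\}.\end{aligned}$$
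Since $\mathrm{kl}(\frac12,\frac12-\frac a4)\le a^2$, convexity and data processing give $\mathrm{KL}(D\|E)\le\lambda$. Moreover, $b(D)=1/2$, $b(E)=1/2-C_0/\sqrt N$, and
$$Q\cdot(r(E)-r(D))=(1-\pi)\Gamma\nu(\lambda)-\pi a/4\ge\Gamma\nu(\lambda)-5C_0/\sqrt N.$$
Applying (c) to $D$ completes the proof of Theorem 1. □

### C.3 Corollary 2 and the earlier limits

Corollary 2 follows from Theorem 1(b,c) and Lemma 7(ii). We use that $N^{-1/2}\le\varphi_\lambda(x_N)$, that $\omega\le2$, and that all widths lie in $[0,1]$.

To deduce the limits in [CF], fix $K$. For $0<\epsilon\le1$, their exponent $N^{-1}\log(1/\epsilon)$ differs from ours by at most $(\log N)/(2N)$. Lemma 7(i) controls this difference and gives continuity at finite exponents. Mixing with $D$ gives $A_\lambda(D)\ge(1-e^{-\lambda})A_\infty(D)$, and likewise $\nu(\lambda)\ge1-e^{-\lambda}$. This gives continuity at infinity.

Boundary prior risks are handled as in [CF, Appendix L.5]. For $y\in[0,1]^M$ and $Q\in\mathcal Q$, data processing gives $Q\cdot y\le(K+\log2)/\log(1/(P\cdot y))$. Suppose that $\min\{b,1-b\}<b_0$, and take $y=r(E)$ or $y=\mathbf 1-r(D)$. For large $N$, we obtain
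$$A_\lambda(D;\eta)\le\frac{K+\log2}{\log(1/(b_0+\eta))}.$$
By Theorem 1(b), both the frontier and the width are then uniformly small when $b_0$ is small.

### C.4 Proof of Theorem 5

**Upper bound.** The PAC–Bayes-kl inequality (Seeger, 2002) states that, with probability at least $1-\alpha$, all $Q$ satisfy
$$N\,\mathrm{kl}(Q\cdot\hat r,Q\cdot r(D))\le\mathrm{KL}(Q\|P)+\log\frac{N+1}\alpha.$$
In (8), replace $\min\{U_1,U_2\}$ by the resulting upper endpoint. This rule belongs to $\mathcal A^\pm$. Its width is at most the larger of $c-P\cdot\hat r$ and $\nu(\{K+\log((N+1)/\alpha)\}/N)$. Hoeffding's inequality and Lemmas 6(i) and 7(i) give the claim.

**Lower bound.** Put $m=M/2$ and $L=\ell+K$, and let $T$ be a large constant. We may assume that $N$ is large and that $\sqrt L\ge2T$. Let $(u,u')$ attain $\nu(L/N)$. Put $v=u'-(u'-u)T/\sqrt L$, so that $v-u\ge\nu(L/N)-T/\sqrt N$.

Take $Z=(\xi_1,\dots,\xi_m,1-\xi_1,\dots,1-\xi_m)$ with independent bits $\xi_h$. Under $E$, every bit has mean $v$. Under $D_h$, bit $h$ has mean $u$ instead. All these laws have prior risk $1/2$. For $U\in\mathcal A^+$ and the point posteriors $e_h\in\mathcal Q$, put
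$$\mathcal B=\{c>1/2,\ U(e_h)<v-C_1/N\text{ for some }h\le m\}.$$
Coverage and Lemma 11(i) give $\Pr_E(\mathcal B)\le\min\{\delta,C_1e^{-\ell}\}$. When $\ell=0$, coverage alone suffices.

Let $\Lambda_h=dD_h^N/dE^N$ and $\Lambda'_h=\Lambda_h\mathbf 1\{\Lambda_h\le e^{L-T^2/2}\}$. Apply Lemma 12 to bit $h$, noting that $T\sqrt L/4\ge T^2/2$. It gives $\Pr_{D_h}\{\Lambda'_h\ne\Lambda_h\}\le2/T^2$.

Under $E$, the $\Lambda'_h$ are independent, with means at most one and second moments at most $e^{L-T^2/2}$. Their average thus has variance at most $2e^{\ell-T^2/2}$. By Cauchy–Schwarz,
$$\frac1m\sum_h\Pr_{D_h}(\mathcal B)\le\frac2{T^2}+\mathbb E_E\Big[\mathbf 1_{\mathcal B}\,\frac1m\sum_h\Lambda_h'\Big]\le\frac2{T^2}+\delta+\sqrt{2C_1e^{-T^2/2}}.$$
Choose an $h$ for which $\Pr_{D_h}(\mathcal B)$ satisfies this bound. Under $D_h$, we also have $\Pr\{c\le1/2\}\le\delta$ and $\Pr\{\hat r_h>u+T/\sqrt N\}\le e^{-2T^2}$. For large $T$, the three probabilities sum to less than $1-\tau$. Outside these events, $W(U)\ge\nu(L/N)-2T/\sqrt N-C_1/N$. □

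## D SUBEXPONENTIAL TOLERANCE

Let $g_Q(z)=(Q-\beta_QP)\cdot(z-r(D))$ and $p(z)=P\cdot z-b$. Then
$$Dg_Q^2=\sigma_Q^2,\qquad D(g_Qp)\le0,\qquad\beta_QD(g_Qp)=0.$$
The oscillation of $g_Q$ on $\mathcal Z$ is at most $B$.

### D.1 Proof of Corollary 3

We use $-\log(1-y)\le y+y^2/\{2(1-|y|)\}$ for $|y|<1$. Suppose that $\mathrm{KL}(F\|E)\le\lambda$ and $0<\theta<1/B$. Change of measure for $f=\log\{1-\theta(g_Q-Fg_Q)\}$ gives
$$\theta(E-F)g_Q\le\lambda+\frac{\theta^2\mathrm{Var}_Fg_Q}{2(1-\theta B)}.$$
Optimizing over $\theta$ yields
$$Q\cdot(r(E)-r(F))\le\sqrt{2\lambda\,\mathrm{Var}_Fg_Q}+B\lambda+\beta_Q\{b(E)-b(F)\}.\tag{10}$$
Hence $A_\lambda(D;s)\le\sigma\sqrt{2\lambda}+B\lambda+Bs$ for $s\ge0$.

For the reverse bound, assume $\sigma\lambda>0$ and choose $Q$ with $\sigma_Q=\sigma$. Let $\theta\in(0,1/B)$ solve $\theta^2\sigma^2=2\lambda(1-\theta B)$, and put $dE=(1+\theta g_Q)\,dD$. Then $\mathrm{KL}(D\|E)\le\lambda$ and $b(E)\le b$. Therefore
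$$A_\lambda(D)\ge\theta\sigma^2=\sqrt{2\lambda\sigma^2+B^2\lambda^2}-B\lambda\ge\sigma\sqrt{2\lambda}-B\lambda.$$
Finally, $\log(1+1/x)\le1/x$ gives $\varphi_\lambda(x)\le2x+\lambda$. Theorem 1(b,c) completes the proof. □

### D.2 Proof of Theorem 4

Since $\sigma>0$, the law $D$ is not supported on $\{\mathbf 0,\mathbf 1\}$. So $0<b<1$ and $v:=b(1-b)-Dp^2>0$. By the Berry–Esseen theorem at the CP root,
$$c=K_P/N+z_{1-\delta}\sqrt{b(1-b)/N}+o_p(N^{-1/2}).$$
The difference $K_P/N-P\cdot\hat r$ is an average of centered i.i.d. variables of variance $v$. Thus $\zeta_N=\sqrt N(c-P\cdot\hat r)$ converges to a nondegenerate normal law whose $(1-\tau)$-quantile is $\zeta$.

Define $\chi(t)=\max\{\beta_Qt:Q\in\mathcal Q,\ \sigma_Q=\sigma\}$. This function is continuous and nondecreasing.

**Upper bound.** Put $J=2^M-1$. Agrawal (2020, Theorem I.2) shows that
$$\Pr_D\{N\,\mathrm{KL}(\widehat D\|D)\ge t\}\le e^{-t}(et/J)^J\qquad\text{for all }D\text{ and }t>J.$$
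The right side is at most $\alpha$ at some $t=\ell'=\ell+O(\log\ell)$. Replacing $\min\{U_1,U_2\}$ in (8) by $H_{\ell'/N}(\widehat D,Q,c')$ therefore gives a rule $U\in\mathcal A^\pm$.

Apply (10) with $F=\widehat D$ and radius $\ell'/N$. Uniformly in $Q$,
$$\mathrm{Var}_{\widehat D}\,g_Q\le\sigma_Q^2\max_{z:D(z)>0}\frac{\widehat D(z)}{D(z)}=\sigma_Q^2\{1+O_p(N^{-1/2})\}.$$
Also $\sqrt{\ell'}-\sqrt\ell\to0$, $\ell'/\sqrt N\to0$, and $\sqrt N(c'-c)\le e^{-\ell}\to0$. The floor contributes at most $\zeta_N=O_p(1)$ to the scaled width, which is below the diverging main term. Hence
$$\sqrt N\,W(U)\le\max_{Q\in\mathcal Q}\{\sigma_Q\sqrt{2\ell}+\beta_Q\zeta_N\}+o_p(1)=\sigma\sqrt{2\ell}+\chi(\zeta_N)+o_p(1).$$
The equality holds because $\ell\to\infty$, $\zeta_N$ is tight, and $\sigma_Q,\beta_Q$ are continuous on the compact set $\mathcal Q$. Taking quantiles gives the upper bound.

**Lower bound.** Fix $Q\in\mathcal Q$ with $\sigma_Q=\sigma$, and write $g=g_Q$ and $\beta=\beta_Q$. The variables $X_N=\sqrt N\,\widehat Dg$ and $Y_N=\sqrt N(c-b)$ are tight under $D$.

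Fix real numbers $x,y$, with $y=0$ if $\beta=0$. Put $\theta=(\sigma\sqrt{2\ell}+x)/\sigma^2$. Put $\theta'=y/Dp^2$ if $\beta>0$, and $\theta'=0$ otherwise. For large $N$,
$$dE=(1+f/\sqrt N)\,dD,\qquad f=\theta g+\theta'p,$$
defines a law. The covariance relations above give $b(E)\to b$ and
$$b(E)\le b+y/\sqrt N,\qquad\sqrt N\,Q\cdot(r(E)-r(D))=\sigma\sqrt{2\ell}+x+\beta y.$$
Since $\|f\|_\infty=O(\sqrt\ell)$ and $\ell=o(\sqrt N)$, Taylor expansion under $D$ gives
$$\sum_i\log\frac{D(Z_i)}{E(Z_i)}=-\sqrt N\,\widehat Df+\tfrac12\widehat Df^2+O\Big(\frac{\ell^{3/2}}{\sqrt N}\Big)=\ell+\frac{\sqrt{2\ell}}\sigma(x-X_N)+o_p(\sqrt\ell).$$
Fix $\varrho>0$. On $\{X_N\ge x+\varrho\}$, this sum is at most $\ell-\varrho\sqrt\ell/\sigma$, outside an event of vanishing probability. Lemma 11(i) then gives, uniformly over $U\in\mathcal A^+$,
$$\Pr_D\{X_N\ge x+\varrho,\ Y_N>y,\ U(Q)<Q\cdot r(E)-C_1/N\}\le C_1e^{-\varrho\sqrt\ell/\sigma}+o(1)\longrightarrow0.\tag{11}$$

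Suppose that $\beta>0$. Apply (11) at every point of a large finite grid of mesh $\varrho$. By tightness, with probability arbitrarily close to one, some grid point satisfies $X_N-2\varrho\le x\le X_N-\varrho$ and $Y_N-\varrho\le y<Y_N$. Now
$$\sqrt N\,Q\cdot(\hat r-r(D))=X_N+\beta(Y_N-\zeta_N).$$
For large $N$, it follows that with probability arbitrarily close to one,
$$\sqrt N\,W(U)\ge\sigma\sqrt{2\ell}+\beta\zeta_N-(3+\beta)\varrho.$$

If $\beta=0$, use a grid in $x$ alone. The same inequality then holds on $\{Y_N>0\}$, outside an event of arbitrarily small probability. Here $\Pr_D\{Y_N>0\}\ge1-\delta>\tau$.

In both cases, taking quantiles and letting $\varrho\downarrow0$ gives
$$\liminf_{N\to\infty}\big\{\sqrt N\,\mathfrak R^{\rm loc}_+(D)-\sigma\sqrt{2\ell}\big\}\ge\beta_Q\zeta.$$
Maximizing over $Q$ with $\sigma_Q=\sigma$ proves the theorem. □
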